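# UNIVERSALITY OF ORTHOGONAL PROCRUSTES ROTATIONS FOR THREE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares fitting of $m$ matrices by orthogonal $k\times k$ transformations, where $m$ is fixed and $k$ is unrestricted. It is shown that three matrices suffice to encode arbitrary polynomial equations. Every nonempty compact real algebraic set occurs, up to homeomorphism and the taking of finitely many disjoint copies, as the set of optimal relative rotations of three real matrices. For rational data, deciding whether a prescribed value of the fit can be reached is complete for the existential theory of the reals, and so is deciding whether a given fit can be improved. Finding an optimal relative rotation to within $10^{-6}$ in the spectral norm is at least as hard. We also study attainment of the dual bound of Shapiro and Botha, without assuming differentiability. Given a normalized rational minimizer of the dual function, attainment is decidable in polynomial time for $m=3$ and is complete for the existential theory of the reals for every $m\ge4$.

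**Key words.** orthogonal rotation, global optimality, duality gap, eigenvalue interlacing, existential theory of the reals, universality

**AMS(MOS) subject classifications.** 15A18, 14P05, 68Q17, 90C26

**1. Introduction.** Let $A_1,\dots,A_m$ be real $n\times k$ matrices and put $S_{ij}=A_i^TA_j$. The orthogonal Procrustes problem asks for orthogonal $k\times k$ matrices $Y_1,\dots,Y_m$ that minimize $\sum_{i<j}\|A_iY_i-A_jY_j\|_F^2$. This is the same as maximizing

$$g(Y_1,\dots,Y_m)=\sum_{i<j}\operatorname{tr}Y_i^TS_{ij}Y_j .$$

One singular value decomposition settles the case $m=2$. For $m\ge3$ the standard methods are iterative [6], [18] and need not reach the global maximum. Shapiro and Botha [16] suggested that no explicit solution exists in this case. They introduced a convex function $l$ whose values bound $g$ from above, and proved that minimizing $l$ solves the problem if $l$ is differentiable at the minimizer. Three questions remain. How complicated can the solutions be when $m=3$? Can global optimality always be certified efficiently? When is the bound exact at a nondifferentiable minimizer?

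The dual problem is now known to be equivalent to a semidefinite relaxation [19], which is exact for data with a strong common signal [11]. Constant-factor approximations are available for $\max\|\sum A_iY_i\|_F^2$ [1], [13]. The problem is NP-hard because the case $k=1$ contains the maximum cut problem, but this argument needs $m$ to grow, and we know of no published hardness result for fixed $m$. The closest results concern other objectives: general quadratic programs on Stiefel manifolds are NP-hard [10], and so is the unbalanced Procrustes problem (Shu [17]).

Our answers involve the class $\exists\mathbb R$ of decision problems that reduce in polynomial time to the real solvability of polynomial equations with integer coefficients [15]. This class contains NP, and the complementary problems form the class $\forall\mathbb R$. We show that the problem with three matrices is $\exists\mathbb R$-complete, that verifying global optimality is $\forall\mathbb R$-complete, and that the solution sets are universal in the spirit of Mnëv's theorem [12]. The tool is a new bound on $g$, which comes from the fact that an orthogonal matrix of odd order has a real eigenvector. Its cases of equality form a family over a product of spheres, on which arbitrary linear equations can be imposed. Finally, we give an explicit criterion for attainment of the dual bound when $m=3$, and show that this question is $\exists\mathbb R$-complete when $m\ge4$.

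**2. A bound from parity.** Write $Y=(Y_1^T,\dots,Y_m^T)^T$. We denote the Euclidean norm by $|\cdot|$ and the semidefinite order by $\preceq$.

Minimizing $\operatorname{tr}Y^TZY$ is a Procrustes problem for every symmetric $mk\times mk$ matrix $Z$. Indeed, allot $k$ rows to each pair $i<j$, and put in these rows $I$ in $A_i$, the block $-Z_{ij}$ in $A_j$, and zeros in the other matrices. Then

$$S_{ij}=-Z_{ij}\quad(i\ne j),\qquad 2g(Y)=\operatorname{tr}Z-\operatorname{tr}Y^TZY. \tag{1}$$

The function $g$ is unchanged when all $Y_i$ are multiplied on the right by one orthogonal matrix. By the *solution set* we mean the set of maximizers with $Y_1=I$.

Let $s\ge2$, and let $C$ be a symmetric $k\times k$ matrix whose distinct eigenvalues

$$1.1\le c_1<c_2<\dots<c_{2s-1}\le1.4$$

all have *odd multiplicity*. In particular $k$ is odd. For a vector $y$, let $y_a$ be its component in the eigenspace of $c_a$. Put $N=C^{-2}$ and $\nu_a=c_a^{-2}$, and let $\Delta$ be the least distance between two of the $\nu_a$. Define numbers $w_a$ by

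$$\varphi(t)=\frac{\prod_{a\ \rm even}(\nu_a-t)}{\prod_{a\ \rm odd}(\nu_a-t)}=\sum_a\frac{w_a}{\nu_a-t}. \tag{2}$$

The zeros and poles of $\varphi$ alternate. Hence $w_a>0$ for odd $a$, while $w_a=0$ for even $a$ and $\sum w_a=1$. Put

$$\gamma=\frac{\prod_{a\ \rm odd}c_a}{\prod_{a\ \rm even}c_a},\qquad \Lambda=(2I-\gamma^{-1}C^2)^{-1}.$$

Since $\gamma^2=\varphi(0)=\sum w_ac_a^2$, we have $1.1\le\gamma\le1.4$, and therefore $0.2I\preceq\Lambda^{-1}\preceq1.2I$. We consider the function

$$F(Y)=\|\Lambda^{1/2}R\|_F^2-2+\gamma,\qquad R=Y_1+Y_2-CY_3 .$$

Up to a constant it has the form $\operatorname{tr}Y^TZY$. For a unit vector $y$, let $N_y$ be the compression of $N$ to the hyperplane $y^\perp$.

THEOREM 1. *Let $(Y_1,Y_2,Y_3)=(I,U,W)$, where $U$ and $W$ are orthogonal.*

(i) *$F(Y)\ge0$.*

(ii) *Suppose that $F(Y)\le\epsilon^2$ with $0\le\epsilon\le0.1$. Then $U$ fixes a unit vector $y$, unique up to sign. The restriction $U'$ of $U$ to $y^\perp$ satisfies $2I+U'+U'^T\preceq2.4I$, and*

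$$\|\Lambda R-yy^T\|_F\le3\epsilon,\qquad \bigl||y_a|^2-w_a\bigr|\le20k\epsilon/\Delta\quad\text{for all }a. \tag{3}$$

(iii) *The zeros of $F$ are obtained as follows. Choose $y$ with $|y_a|^2=w_a$ for all $a$, and an orthogonal map $U'$ of $y^\perp$ with*

$$2I+U'+U'^T=N_y^{-1}. \tag{4}$$

*Such a map exists for every such $y$. Then put*

$$Uy=y,\quad Wy=\gamma^{-1}Cy,\qquad Ux=U'x,\quad Wx=C^{-1}(I+U')x\quad(x\perp y). \tag{5}$$

*Proof.* Since $k$ is odd, $U$ has the eigenvalue $1$ or $-1$. If $Uy=-y$ with $|y|=1$, then $R^Ty=-W^TCy$. By the Cauchy–Schwarz inequality,

$$\|\Lambda^{1/2}R\|_F^2\ge\frac{|R^Ty|^2}{y^T\Lambda^{-1}y}\ge\frac{1.21}{1.2}>1,$$

so that $F>0.1$. If $Uy=y$ with $|y|=1$, then

$$F(Y)=\|\Lambda^{1/2}R-\Lambda^{-1/2}yy^T\|_F^2+\gamma^{-1}|Cy-\gamma Wy|^2. \tag{6}$$

To see this, expand both squares and use $y^TRy=2-y^TCWy$ and $y^T\Lambda^{-1}y=2-\gamma^{-1}|Cy|^2$. This proves (i).

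Under the assumption of (ii), $-1$ is not an eigenvalue of $U$, so (6) applies. It gives the first inequality in (3), and also $|C^{-1}Rx|\le\epsilon|x|$ for $x\perp y$. For such $x$ we have $C^{-1}(I+U')x=Wx+C^{-1}Rx$. The norm of this vector therefore lies between $(1-\epsilon)|x|$ and $(1+\epsilon)|x|$. Equivalently,

$$(1-\epsilon)^2N'\preceq N_y\preceq(1+\epsilon)^2N',\qquad N'=(2I+U'+U'^T)^{-1}. \tag{7}$$

It follows that $2I+U'+U'^T\preceq1.1^2\cdot1.4^2I\preceq2.4I$. Thus $U'$ has no real eigenvalue. Consequently $y$ is unique up to sign, and every eigenvalue of $N'$ has even multiplicity.

Let $\alpha_1\ge\dots\ge\alpha_k$ and $\mu_1\ge\dots\ge\mu_{k-1}$ be the eigenvalues of $N$ and $N_y$, counted with multiplicity. They are all less than $1$, so (7) gives

$$\mu_{2i-1}-\mu_{2i}\le\Bigl(\frac{1+\epsilon}{1-\epsilon}\Bigr)^2-1\le5\epsilon .$$

By Cauchy's interlacing theorem, $\mu_{2i-1}\ge\alpha_{2i}\ge\mu_{2i}$. Hence both $\mu_{2i-1}$ and $\mu_{2i}$ are within $5\epsilon$ of $\alpha_{2i}$.

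We now recover the numbers $|y_a|^2$ from the two spectra in the classical way (cf. [5]). Since all multiplicities of $C$ are odd,

$$\varphi(t)=\prod_{i\ \rm even}(\alpha_i-t)\Big/\prod_{i\ \rm odd}(\alpha_i-t).$$

Cramer's rule therefore yields

$$\sum_a\frac{|y_a|^2}{\nu_a-t}=\frac{\det(N_y-tI)}{\det(N-tI)}=\varphi(t)\prod_{j=1}^{k-1}\frac{\mu_j-t}{\alpha_{2\lceil j/2\rceil}-t}. \tag{8}$$

The second inequality in (3) is trivial unless $10k\epsilon\le\Delta$, so assume this. On the circle $|t-\nu_a|=\Delta/2$, each factor of the last product differs from $1$ by at most $10\epsilon/\Delta$. The product thus differs from $1$ by at most $20k\epsilon/\Delta$. On the same circle $|\varphi|\le2/\Delta$ by (2). Integrating the difference of (8) and (2) around the circle proves (ii).

If $F(Y)=0$, then (3), (6), and (7) with $\epsilon=0$ show that $Y$ has the form stated in (iii). Conversely, let $|y_a|^2=w_a$ for all $a$. The first equality in (8) holds for every unit vector, and gives

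$$\det(N_y-tI)=\varphi(t)\det(N-tI). \tag{9}$$

So each eigenvalue of $N_y$ is one of the $\nu_a$ and has even multiplicity. An orthogonal solution of (4) commutes with $N_y$. The solutions are therefore exactly the maps that act on the eigenspace of $\nu_a$ as

$$(c_a^2/2-1)I+c_a(1-c_a^2/4)^{1/2}J_a,\qquad J_a^T=-J_a,\quad J_a^TJ_a=I. \tag{10}$$

Such $J_a$ exist because the dimension is even. The map $W$ in (5) is isometric on $y^\perp$ by (4). Moreover $|Cy|=\gamma$, and $(Wy)^TWx=\gamma^{-1}y^T(I+U')x=0$ for $x\perp y$. Hence $W$ is orthogonal. Finally $Ry=\Lambda^{-1}y$ and $Rx=0$ for $x\perp y$, so both terms in (6) vanish. $\square$

For $k=3$ the planes $y^\perp$ in (iii) are the two central circular sections of the ellipsoid $x^TNx=1$. In general, one scalar equation $F=0$ prescribes the lengths of all the components $y_a$.

At a zero of $F$ the matrix $yy^T=\Lambda R$ depends linearly on the rotations. This allows us to restrict $y$ to any subspace $\mathcal L$. Let $\Pi$ be the orthogonal projector onto $\mathcal L^\perp$ and put

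$$\Phi(Y)=F(Y)+\|\Pi\Lambda R\|_F^2. \tag{11}$$

Then $\Phi\ge0$, and the zeros of $\Phi$ are the zeros of $F$ with $y\in\mathcal L$. By (1), minimizing $\Phi$ is a Procrustes problem for three $3k\times k$ matrices.

**3. Solution sets and complexity.** In this section $m\ge3$ is fixed. It suffices to give the proofs for $m=3$, since the terms $\|Y_j-Y_1\|_F^2$, $j>3$, can be added to any objective.

THEOREM 2. *Let $\mathcal V$ be a nonempty compact real algebraic set. For suitable $n$ and $k$ there are real matrices $A_1,\dots,A_m$ whose solution set is homeomorphic to a finite disjoint union of copies of $\mathcal V$.*

*Proof.* Introduce a variable for each intermediate result in the evaluation of the defining polynomials, and express products through squares. This replaces $\mathcal V$ by a homeomorphic set defined by affine equations and equations of the form $x_j=x_i^2$.

Fix a small $\theta>0$. With each variable $x_i$ associate the point $(\theta x_i,0,u)\in\mathbb R^3$. With each equation $x_j=x_i^2$ associate the two points

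$$(\theta(x_j+1),\,0,\,u),\qquad(\theta(x_j-1),\,2\theta x_i,\,u).$$

A new variable $u$ is used for each $x_i$ and for each equation. The last two points have equal length if and only if $x_j=x_i^2$.

Let $s-1$ be the total number of points, and denote them by $\xi_3,\xi_5,\dots,\xi_{2s-1}$. As $(x,u)$ varies subject only to the affine equations, $\xi$ runs through an affine subspace $\mathcal A$. Let $\mathcal S$ be the subset on which all $|\xi_a|=1$. On $\mathcal S$ we have $x\in\mathcal V$, and each $u$ is determined by $x$ up to sign. If $\theta$ is small, these values of $u$ are real and nonzero for every $x\in\mathcal V$. So $\mathcal S$ is a finite disjoint union of copies of $\mathcal V$.

Take $C$ diagonal, with $c_3,c_5,\dots,c_{2s-1}$ of multiplicity three and the other eigenvalues simple. Let $\mathcal L$ be spanned by the vectors

$$y_1=w_1^{1/2},\qquad y_a=w_a^{1/2}\xi_a\quad(a>1\text{ odd}),\qquad y_a=0\quad(a\text{ even}),$$

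where $\xi\in\mathcal A$. A zero of (11) determines its vector $y$ once we require $y_1>0$, and the vectors so obtained correspond exactly to the points of $\mathcal S$.

By (9), every eigenspace of $N_y$ is a plane. For odd $a>1$ it is the orthogonal complement of $y_a$ in $\mathbb R^3$. For even $a$ it is spanned by the coordinate vector belonging to $c_a$ and by $(N-\nu_aI)^+y$, where $+$ denotes the pseudoinverse. In both cases the plane has an orientation that depends continuously on $y$. By (10), the choice of $U'$ is then the choice of one sign for each plane. Formula (5) thus gives a continuous bijection from the compact set $\mathcal S\times\{\pm1\}^{2s-2}$ onto the solution set. $\square$

We next give a version of this construction with rational data. Let $q_1,\dots,q_{s-1}$ be rational quadratic forms on $\mathbb R^d$, identified with their matrices, and put

$$\rho(x)=\bigl||x|^2-1\bigr|+\sum_j|q_j(x)|.$$

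Choose a rational $\theta>0$ with $\theta\|q_j\|\le1/2$ for all $j$, and set $Q_1=I$ and $Q_{2j+1}=I+\theta q_j$. Then $\rho(x)=0$ if and only if $x^TQ_ax=1$ for all odd $a$. Take

$$c_a=\frac{4\tau_a}{1+\tau_a^2},\qquad\tau_a=\frac3{10}+\frac a{20s}. \tag{12}$$

These numbers increase with $a$ and lie in $[1.1,1.4]$. The numbers $c_a$, $(1-c_a^2/4)^{1/2}$, $w_a$, and $\gamma$ are rational and of polynomial bit length.

For odd $a$ we can find, in polynomial time, a rational rectangular matrix $B_a$ with $B_a^TB_a=w_aQ_a$. Indeed, symmetric elimination reduces this to writing a positive rational $i/j=ij/j^2$ as a sum of squares, and each power of two in the binary expansion of $ij$ is a sum of at most two squares.

Add a zero row to $B_a$ if necessary to make the number of its rows odd. For even $a$ let $B_a$ be a single zero row. Let $B$ be the matrix obtained by stacking the $B_a$, and let $C$ be diagonal with the entry $c_a$ in the rows of $B_a$. Then

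$$|(Bx)_a|^2=w_a\,x^TQ_ax\quad(a\text{ odd}),\qquad(Bx)_a=0\quad(a\text{ even}). \tag{13}$$

In particular $B^TB\succeq I/2$. Define $\Phi$ by (11), with $\mathcal L$ the range of $B$. By Theorem 1 and (13),

$$\text{the vectors } y \text{ of the zeros of }\Phi\text{ are exactly the vectors } Bx \text{ with }\rho(x)=0. \tag{14}$$

We also need an approximate form of (14). Suppose that $\Phi(Y)=\epsilon^2\le0.01$, take $y$ from Theorem 1(ii), and put $x=B^+y$. By (3),

$$|y-Bx|=\|\Pi yy^T\|_F\le4\epsilon .$$

Hence $w_a|x^TQ_ax-1|\le(8+20k/\Delta)\epsilon$ for odd $a$. Consequently

$$\rho(x)\le M\epsilon \tag{15}$$

for a rational number $M$ computable in polynomial time. Both (14) and (15) hold for any rational pair $(B,C)$ that satisfies (13), provided $C$ is symmetric and has the eigenvalues (12) with odd multiplicities.

THEOREM 3. *For every real algebraic number $\omega$ there are rational matrices $A_1,\dots,A_m$ such that, for every maximizer $Y$, the field generated by the entries of $Y_2Y_1^T$ contains $\omega$.*

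*Proof.* Let $p$ be the minimal polynomial of $\omega$, and let $(\beta,\beta')$ be a rational interval that contains $\omega$ and whose closure contains no other root. The equations $p(\xi)=0$ and $(\xi-\beta)(\beta'-\xi)=\zeta^2$ force $\xi=\omega$. Make them quadratic by introducing variables for the powers of $\xi$. Add one further variable and the equation of a large sphere, and homogenize with a variable $h$. The resulting forms have a nonzero real common zero, and every such zero satisfies $h\ne0$ and $\xi/h=\omega$.

Apply the construction above to these forms. The kernel of $Y_2Y_1^T-I$ is the line through $y=Bx$. The ratios of the coordinates of $x=B^+y$ therefore belong to the stated field. $\square$

In the next theorem the data are rational numbers written in binary, and $n$ and $k$ are part of the input. The use of repeated squaring to produce very small numbers is standard; compare [3], [15].

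THEOREM 4. *For every fixed $m\ge3$ the following hold.*

(a) *Given the data and a rational $t$, deciding whether $\max g\ge t$ is $\exists\mathbb R$-complete.*

(b) *Given the data, deciding whether $Y_1=\dots=Y_m=I$ is a global maximizer is $\forall\mathbb R$-complete.*

(c) *Finding a rational matrix within $10^{-6}$, in the spectral norm, of $Y_2Y_1^T$ for some maximizer $Y$ is $\exists\mathbb R$-hard. More precisely, every problem in $\exists\mathbb R$ can be decided in polynomial time from one such approximation.*

*Proof.* Membership in $\exists\mathbb R$ and $\forall\mathbb R$ is clear. It is $\exists\mathbb R$-complete to decide whether integer quadratic polynomials have a common zero in the unit ball [14]. Homogenize them with a variable $h$ and add the equation $|x|^2+z^2=h^2$. This shows that the following question is $\exists\mathbb R$-complete:

$$\text{do given integer quadratic forms } p_i(u)\text{ have a real common zero } u\ne0\,? \tag{16}$$

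Taking these forms as the $q_j$, we see from (14) that the answer is yes if and only if $\min\Phi\le0$. Together with (1) this proves (a).

For (b) and (c) we use the following consequence of [8]. If an integer polynomial of degree four is positive on the unit sphere, then its minimum there is at least $2^{-2^r}$, where $r\ge1$ is an explicit polynomial in the length of the input. Applying this to $\sum p_i^2$, we find that a negative answer to (16) implies

$$\sum_i|p_i(u)|\ge2^{-2^r}|u|^2\quad\text{for all }u. \tag{17}$$

Let $x=(h,z,u,v_0,\dots,v_r)$, and take as the $q_j$ the forms

$$p_i(u),\quad hv_0-|u|^2,\quad v_0(16v_0-h),\quad hv_{j+1}-v_j^2\ \ (0\le j<r),\quad169h^2-144|x|^2 .$$

The point $x^0$ with $h=12/13$, $z=5/13$, and all other coordinates zero satisfies $\rho(x^0)=0$. If the answer to (16) is no, every zero of $\rho$ has $u=0$ and $v_0=\dots=v_r=0$. If the answer is yes, there is a zero with $v_r\ne0$: take $h=12/13$, $|u|=h/4$, and $v_j=16^{-2^j}h$, and solve for $z$.

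We claim that

$$|v_r|\le101\,\rho(x)\qquad\text{if the answer to (16) is no, or if }|v_0|\le1/50. \tag{18}$$

For $\rho>0.01$ this follows from $|x|\le1+\rho$. Let $\rho\le0.01$. Then $0.9\le|h|\le1$ and $|x|^2-h^2\le h^2/4$. Denote division by $h$ by a hat. We have $|\hat u|,|\hat v_j|\le1/2$ and $\sum_j|q_j(\hat x)|\le2\rho$. Squaring is $1$-Lipschitz on $[-1/2,1/2]$, so $\hat v_r$ is within $2\rho$ of both $\hat v_0^{\,2^r}$ and $|\hat u|^{2^{r+1}}$. If (17) holds, then

$$|\hat u|^{2^{r+1}}\le2^{-2^r}|\hat u|^2\le2\rho .$$

If $|v_0|\le1/50$, then $|16\hat v_0-1|\ge1/2$, and hence $|\hat v_0|\le4\rho$. In both cases $|v_r|\le6\rho$, which proves (18).

Next we modify $C$ so that $x^0$ corresponds to *rational* rotations. Let $B'$ be the stack of the $B_a$ with odd $a$, let $d_a$ be their numbers of rows, and put $D=\bigoplus_{a\ \rm odd}c_aI_{d_a}$. The vector $B'x^0$ is a rational unit vector. A Householder reflection therefore gives a rational matrix $E$ whose columns are an orthonormal basis of its orthogonal complement. As in (9),

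$$\det(E^TD^{-2}E-tI)=\varphi(t)\det(D^{-2}-tI).$$

Thus $D'=(E^TD^{-2}E)^{-1/2}$ has the eigenvalue $c_a$ with multiplicity $d_a-1$ for odd $a$, and with multiplicity one for even $a$. By Lagrange interpolation and (12), the matrices

$$D',\qquad\Gamma'=D'^2/2-I,\qquad\Sigma'=D'(I-D'^2/4)^{1/2}$$

are rational and computable in polynomial time.

Now take $C=D\oplus D'$, and let $B$ be $B'$ followed by zero rows. All multiplicities of $C$ are odd, and (13) holds. For $y=Bx^0$, the compression $N_y$ has the matrix $D'^{-2}\oplus D'^{-2}$ in the basis $E\oplus I$. Hence (4) has the rational solution

$$U'=\begin{bmatrix}\Gamma'&-\Sigma'\\ \Sigma'&\Gamma'\end{bmatrix},$$

and (5) gives a rational zero $Y^0$ of $\Phi$.

Let $b_j^T$ be the row of $B^+$ that gives the coordinate $v_j$, so that $|b_j|^2\le2$. Put $K=101M+400$ and consider the Procrustes objective

$$\Psi(Y)=\Phi(Y)-\frac{|R^T\Lambda b_r|^2}{2K^2}.$$

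At a zero of $\Phi$ we have $\Psi=-v_r^2/(2K^2)$. So $\Psi(Y^0)=0$, and $\min\Psi<0$ if the answer to (16) is yes.

Let $Y$ be arbitrary with $Y_1=I$, and write $\Phi(Y)=\epsilon^2$. If $\epsilon>0.1$, then $|R^T\Lambda b_r|\le40\le K\epsilon$. If $\epsilon\le0.1$ and one of the two conditions in (18) holds for $x=B^+y$, then (3) and (15) give

$$|R^T\Lambda b_r|\le|v_r|+6\epsilon\le K\epsilon .$$

In all these cases $\Psi\ge\Phi/2\ge0$. We obtain the following alternative.

- If the answer to (16) is no, then $Y^0$ minimizes $\Psi$, and every minimizer has $\epsilon=0$ and $v_0=0$.
- If the answer is yes, then $Y^0$ does not minimize $\Psi$, and every minimizer has $\epsilon\le0.1$ and $|v_0|>1/50$.

Form the data $A_i$ for $\Psi$ by (1). The data $A_iY_i^0$ then prove (b).

For (c), let $Y$ minimize $\Psi$, and put $U=Y_2Y_1^T$ and $T=(2I+U+U^T)/4$. By Theorem 1(ii), $Ty=y$ and the other eigenvalues of $T$ lie in $[0,0.6]$. Hence $b_0^TT^{25}b_0$ is within $10^{-5}$ of $(b_0^Ty)^2=v_0^2$, which is either zero or greater than $4\cdot10^{-4}$. An error of $10^{-6}$ in $U$ changes $b_0^TT^{25}b_0$ by less than $10^{-4}$. Comparing the computed value with $2\cdot10^{-4}$ therefore decides (16). $\square$

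Part (b) limits every dual method. Suppose that each optimal rational fit of three rational matrices had a certificate of optimality of polynomial length, verifiable in polynomial time. Then $\forall\mathbb R\subseteq{\rm NP}$, and hence $\exists\mathbb R={\rm NP}={\rm coNP}$.

**4. Attainment of the dual bound.** Let $X=\operatorname{diag}(X_1,\dots,X_m)$ be symmetric. Let $S(X)$ be the matrix with diagonal blocks $X_i$ and off-diagonal blocks $S_{ij}$, and let $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ be its eigenvalues. The bound of [16] is

$$l(X)=\frac12\Bigl[m\sum_{i=1}^k\lambda_i(X)-\operatorname{tr}X\Bigr].$$

Call $X$ *normalized* if $\lambda_1(X)=\dots=\lambda_k(X)=0$. Call $V=(V_1^T,\dots,V_m^T)^T$ *admissible* if $V_iV_i^T=I_k$ for all $i$, the number of columns being arbitrary.

For admissible $V$ we have $0\preceq VV^T\preceq mI$ and $\operatorname{tr}VV^T=mk$, so $g(V)\le l(X)$ for all $X$. Semidefinite duality gives an admissible $V$ and an $X$ with $S(X)\preceq0$ and $S(X)V=0$ (cf. [19]). This $X$ is normalized, because $V$ has rank at least $k$. For any normalized $X$ and admissible $V$,

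$$l(X)-g(V)=-\tfrac12\operatorname{tr}V^TS(X)V .$$

It follows that $l$ always has a normalized minimizer, and that a normalized $X$ is a minimizer if and only if $S(X)V=0$ for some admissible $V$. The bound is *attained*, that is, $\max g=\min l$, if and only if such a $V$ exists with $k$ columns.

For $m=3$ this is a factorization problem, and we use the following known result (Hanselka and Sinn [7]; see also [2], [4]). Let $P_0(t)$ be a real symmetric $r\times r$ polynomial matrix that is positive semidefinite for all real $t$ and has $\det P_0\not\equiv0$. Then $P_0=GG^T$ for a real polynomial matrix $G$ with $r+1$ columns, and $r$ columns suffice if and only if $\det P_0$ is a square in $\mathbb R[t]$.

THEOREM 5. *Let $m=3$ and let $X$ be a normalized minimizer of $l$. Write $S(X)=[L_1,L_2,L_3]$ with $3k\times k$ blocks, and put*

$$P(t)=(1-t)L_1L_1^T+(t^2-t)L_2L_2^T+tL_3L_3^T .$$

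*Let $r$ be the rank of $P$ over $\mathbb R(t)$. The bound is attained if and only if either $r<k$, or $r=k$ and the monic greatest common divisor of the $k\times k$ minors of $P$ is a square. For rational data and a given rational $X$ this can be tested in polynomial time.*

*Proof.* If $V$ is admissible and $\sum L_iV_i=0$, then

$$P(t)=(L_1V_1+tL_2V_2)(L_1V_1+tL_2V_2)^T,$$

since the two sides agree at $t=0$, at $t=1$, and in the coefficient of $t^2$. Hence $P(t)\succeq0$ for real $t$. Moreover, if the bound is attained, then $P=GG^T$ for a real polynomial matrix $G$ with $k$ columns.

Conversely, suppose that such a $G$ exists. The diagonal entries of $P$ have degree at most two, so $G=G_1+tG_2$. Put $G_3=-G_1-G_2$. Then $G_iG_i^T=L_iL_i^T$ for each $i$, and therefore $G_i=L_iY_i$ with $Y_i$ orthogonal. Thus $S(X)Y=0$, and the bound is attained.

A congruence by a unimodular polynomial matrix brings $P$ to the form $P_0\oplus0$, where $P_0$ is $r\times r$ and $\det P_0\not\equiv0$. It affects neither the existence of $G$ nor the monic greatest common divisor of the $r\times r$ minors, which is a positive multiple of $\det P_0$. Clearly $r\le k$ is necessary, and the quoted result gives the rest of the criterion.

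The rank and the divisor can be read from the Smith form of $P$, which is computable in polynomial time over $\mathbb Q[t]$ [9]. A square-free decomposition then decides whether the divisor is a square. $\square$

With a fourth matrix the situation is different.

THEOREM 6. *For every fixed $m\ge4$, it is $\exists\mathbb R$-complete to decide whether $\max g=l(X)$ for given rational data and a given rational normalized $X$. The problem remains hard when $X$ is guaranteed to minimize $l$.*

*Proof.* The condition is that $S(X)Y=0$ for some orthogonal $Y_i$, so the problem is in $\exists\mathbb R$.

Given an instance of (16), form the $s$ matrices $Q_a$ and the numbers $c_a$, for odd $a$, as in §3. Factor $Q_a=B_a^TB_a$ over the rationals. By adding zero rows, arrange that $B_a$ has an even number of rows and that its first row is zero. Let $B$ be the stack of the $B_a$, and let $C$ be diagonal with the entry $c_a$ in the rows of $B_a$. Let $e$ be the vector with $1$ in the first position of each block and zeros elsewhere. Let $\Pi$ project orthogonally onto the complement of the span of $e$ and the columns of $B$. Put $\Gamma=C^2/2-I$ and $\Sigma=C(I-C^2/4)^{1/2}$, and consider the equations

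$$Y_1+Y_2=CY_3,\qquad e^TY_4=e^T\Sigma^{-1}(Y_2-\Gamma Y_1),\qquad\Pi Y_4=\Pi Y_1, \tag{19}$$

together with $Y_j=Y_1$ for $j>4$. Write them as $LY=0$. By (1) we can choose rational data and $X$ with $S(X)=-L^TL$.

The equations have the admissible solution

$$V_1=[I,\,0],\quad V_2=[\Gamma,\,\Sigma],\quad V_3=C^{-1}(V_1+V_2),\quad V_4=[I-ee^T/s,\ ee^T/s],$$

with $V_j=V_1$ for $j>4$. Hence $X$ is a normalized minimizer.

Now let the $Y_i$ be orthogonal, with $Y_1=I$. The first equation in (19) can be solved for $Y_3$ if and only if $2I+Y_2+Y_2^T=C^2$. As in (10), this means that $Y_2=\Gamma+\Sigma J$, where $J$ is block diagonal, skew-symmetric, and orthogonal. As $J$ varies, $v=J^Te$ runs through all vectors whose blocks are unit vectors with first coordinate zero.

The other two equations say that $Y_4^T$ maps $e$ to $v$ and fixes the range of $\Pi$ pointwise. Since $|v|=|e|$ and $\Pi e=0$, they are solvable if and only if $\Pi v=0$. The first coordinates of the blocks of $v$ vanish, so this is equivalent to $v=Bx$ for some $x$. The bound is therefore attained if and only if some $x$ satisfies $x^TQ_ax=1$ for all odd $a$, that is, if and only if the answer to (16) is yes. $\square$

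Table 1 collects the results on certification. Its first column is classical: for $m=2$ a fit is optimal if and only if $Y_1^TS_{12}Y_2$ is symmetric and positive semidefinite, and the dual bound is attained by [16, Theorem 2].

TABLE 1
*Complexity for fixed $m$, rational input, and unrestricted $k$.*

| Question | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| Is a given fit globally optimal? | polynomial | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete |
| Given a normalized minimizer of $l$, is the bound attained? | always | polynomial | $\exists\mathbb R$-complete |

We close with three observations.

(1) Theorems 4(a) and 5 are consistent because the problems (11) always have a duality gap. The formulas for $V_1,V_2,V_3$ in the last proof give $R=0$ for every $C$ of §2. The relaxed minimum of $\Phi$ is thus $\gamma-2<0$, whereas the true minimum is nonnegative.

(2) Theorems 2–4 also hold if reflections are excluded, because every zero of $F$ consists of proper rotations. Indeed, $\det U=1$ since $-1$ is not an eigenvalue of $U$, and (5) gives $\det(CW)=\gamma\det(I+U')>0$.

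(3) These are worst-case results, and the order $k$ grows with the problem being encoded. They make no assertion about random data, such as those used in [16], or about approximating the *value* $\max g$ to a fixed relative accuracy.

## REFERENCES

[1] A. S. BANDEIRA, C. KENNEDY, AND A. SINGER, *Approximating the little Grothendieck problem over the orthogonal and unitary groups*, Math. Program., 160 (2016), pp. 433–475.

[2] G. BLEKHERMAN, D. PLAUMANN, R. SINN, AND C. VINZANT, *Low-rank sum-of-squares representations on varieties of minimal degree*, Int. Math. Res. Not., (2019), pp. 33–54.

[3] K. ETESSAMI AND M. YANNAKAKIS, *On the complexity of Nash equilibria and other fixed points*, SIAM J. Comput., 39 (2010), pp. 2531–2597.

[4] S. GIFT AND H. J. WOERDEMAN, *Real factorization of positive semidefinite matrix polynomials*, Linear Algebra Appl., 683 (2024), pp. 125–150.

[5] G. H. GOLUB, *Some modified matrix eigenvalue problems*, SIAM Rev., 15 (1973), pp. 318–334.

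[6] J. C. GOWER, *Generalized Procrustes analysis*, Psychometrika, 40 (1975), pp. 33–51.

[7] C. HANSELKA AND R. SINN, *Positive semidefinite univariate matrix polynomials*, Math. Z., 292 (2019), pp. 83–101.

[8] G. JERONIMO, D. PERRUCCI, AND E. TSIGARIDAS, *On the minimum of a polynomial function on a basic closed semialgebraic set and applications*, SIAM J. Optim., 23 (2013), pp. 241–255.

[9] E. KALTOFEN, M. S. KRISHNAMOORTHY, AND B. D. SAUNDERS, *Fast parallel computation of Hermite and Smith forms of polynomial matrices*, SIAM J. Algebraic Discrete Methods, 8 (1987), pp. 683–690.

[10] Z. LAI, L.-H. LIM, AND T. TANG, *Stiefel optimization is NP-hard*, arXiv:2507.02839, 2025.

[11] S. LING, *Generalized orthogonal Procrustes problem under arbitrary adversaries*, arXiv:2106.15493, 2021.

[12] N. E. MNËV, *The universality theorems on the classification problem of configuration varieties and convex polytopes varieties*, in Lecture Notes in Math. 1346, Springer, Berlin, 1988, pp. 527–543.

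[13] A. NAOR, O. REGEV, AND T. VIDICK, *Efficient rounding for the noncommutative Grothendieck inequality*, Theory Comput., 10 (2014), pp. 257–295.

[14] M. SCHAEFER, *Realizability of graphs and linkages*, in Thirty Essays on Geometric Graph Theory, Springer, New York, 2013, pp. 461–482.

[15] M. SCHAEFER AND D. ŠTEFANKOVIČ, *Fixed points, Nash equilibria, and the existential theory of the reals*, Theory Comput. Syst., 60 (2017), pp. 172–193.

[16] A. SHAPIRO AND J. D. BOTHA, *Dual algorithms for orthogonal Procrustes rotations*, SIAM J. Matrix Anal. Appl., 9 (1988), pp. 378–383.

[17] K. SHU, *The unbalanced Procrustes problem is NP-hard*, arXiv:2612.01913, 2026.

[18] J. M. F. TEN BERGE, *Orthogonal Procrustes rotation for two or more matrices*, Psychometrika, 42 (1977), pp. 267–276.

[19] J.-H. WON, H. ZHOU, AND K. LANGE, *Orthogonal trace-sum maximization: Applications, local algorithms, and global optimality*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 859–882.
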